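\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{psketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\allowdisplaybreaks

\title{Attention, Entropy, and Waste:\\ An Asymptotically Optimal Contest for Heterogeneous Advertisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ firms that spend money to win the attention of consumers on a social network. A platform divides each consumer's attention by a contest success function (CSF), and welfare is the firms' total value net of their spending. Firms may differ in values, networks and budgets, none of which the platform knows. We ask how much of the first-best value, with each firm's contribution capped at its budget, a CSF can secure without rebates.

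We introduce the \emph{entropic CSF}, which depends only on $m$ and on the spending at the consumer in question. For any number of consumers and positive additive values, its Price of Anarchy is at most $\ln m+4$ over pure Nash equilibria. It is at most $\ln m+23$ over mixed and correlated equilibria, and over Bayes--Nash equilibria with independent private types. By a known lower bound, the last guarantee is within an additive constant of the best possible for any mechanism with non-negative payments. Under complete information, we prove that every anonymous and monotone CSF with a mild continuity property has a possibly mixed equilibrium that loses a factor $\ln m-O(\ln\ln m)$. The classical ratio-form CSFs with concave scores are worse by an asymptotic factor of exactly $e$ over pure equilibria. Finally, with a small spending floor, gradient dynamics attain the $\ln m+23$ guarantee on time average, up to a vanishing error. They converge geometrically when the firms' value vectors are proportional.
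\end{abstract}

\section{Introduction}

An advertising platform decides how much of each user's attention goes to each advertiser, and word of mouth then carries that attention through the network. Advertisers value the same user very differently, and the platform observes only what they spend. It therefore faces two losses. If its rule responds weakly to spending, attention goes to the wrong firms. If the rule responds strongly, the firms compete their gains away.

Mandal and Nath~\cite{MN} propose to treat this rule, a \emph{contest success function} (CSF), as an instrument for maximizing the firms' welfare. For identical firms, they combine a CSF with a charge, a rebate and a spending floor so that the equilibrium is the best outcome available \emph{under that CSF}. Only the second loss is present in their model, since all firms value attention equally. Their benchmark also moves with the rule. For instance, the rule that ignores spending is optimal in this sense, however badly it allocates. To compare contests, one needs heterogeneous firms and a fixed benchmark. This leads to our question:
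\begin{quote}
\emph{how much of the first-best value can a contest leave to firms about which it knows nothing, and which contest does so?}
\end{quote}
The answer is a $(1+o(1))/\ln m$ fraction. No ratio-form contest with a concave score achieves it. A contest in which spending is proportional to relative entropy does.

\subsection{Our Contributions}

We let every firm have its own network, profits and budget. We compare equilibrium welfare with the first-best value, capped firm by firm at the budget, and we allow no payments to the firms.

We first show that a loss of $\ln m-O(\ln\ln m)$ is unavoidable for contests satisfying three basic axioms, even when the firms know everything about each other (Theorem~\ref{thm:lower}). We then determine the best ratio-form CSF with a concave score, whose pure Price of Anarchy (PoA) is $(e+o(1))\ln m$ (Theorem~\ref{thm:ratio}). Our main result is that the entropic CSF closes this gap (Theorem~\ref{thm:main}). With independent private types, its PoA is within an additive $23$ of that of any mechanism with non-negative payments (Corollary~\ref{cor:opt}). Thus knowing the prior, eliciting entire valuations, and linking different consumers cannot improve the worst-case ratio by more than an additive constant. Finally, the dynamics of Mandal and Nath attain the guarantee on time average, whether or not they converge (Theorem~\ref{thm:dyn}). Table~\ref{tab} collects the bounds.

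\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Design} & \textbf{Equilibria} & \textbf{PoA} & \textbf{Result}\\
\midrule
Any mechanism, payments $\ge0$ & Bayes--Nash & $\ge H_m>\ln m$ & \cite{HR}, Proposition~\ref{prop:HR}\\
Any standard CSF & mixed & $\ge\ln m-O(\ln\ln m)$ & Theorem~\ref{thm:lower}\\
Power RCSF of \cite{MN}, no charge & pure & $\ge m$ & Example~\ref{ex}\\
Best concave ratio CSF & pure & $(e+o(1))\ln m$ & Theorem~\ref{thm:ratio}\\
Entropic CSF & pure & $\le\ln m+4$ & Theorem~\ref{thm:main}\\
Entropic CSF & all of Definition~\ref{def:eq} & $\le\ln m+23$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Worst-case loss against the budget-capped first best. Here $H_m=\sum_{k\le m}1/k$.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Advertising contests.}
The awareness model comes from Bimpikis, Ozdaglar and Yildiz~\cite{BOY}. We take its many-firm version, the welfare objective and the dynamics from~\cite{MN}. Ratio-form contests are due to Tullock~\cite{Tul} and were axiomatized by Skaperdas~\cite{Ska}.

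\paragraph{Money burning.}
Value net of spending is the objective of Hartline and Roughgarden~\cite{HR}. They show that it can fall short of the first best by a logarithmic factor, and that this order is attainable for identical units. Ganesh and Hartline~\cite{GH} obtain the factor $(1+o(1))\ln m$ for single-parameter agents with known priors. Fotakis et al.~\cite{FTTZ} give a bound logarithmic in the number of outcomes. The closest result is that of Ezra, Schoepflin and Shaulker~\cite{ESS}, who give a truthful $O(\log m)$ approximation for divisible goods and concave valuations. Their mechanism elicits whole valuations and does not handle budgets, while its incentive guarantee is stronger than ours. Recent work approximates the optimal mechanism for a known prior~\cite{CLW,GLT}. We claim no novelty for the logarithmic order, or for sharp constants in direct mechanisms without budgets. Our contribution is to reach the optimal ratio, up to an additive constant, by separate all-pay contests and with private budgets.

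\paragraph{Efficiency of sharing rules.}
When payments count as transfers, proportional sharing has constant PoA~\cite{JT}, and Sanghavi and Hajek~\cite{SH} optimize over pay-your-bid rules. The budget-capped benchmark comes from~\cite{ST,DPL}; see~\cite{CV,KST} for equilibrium bounds. These bounds do not subtract spending from welfare. In cost sharing, Moulin~\cite{Mou} finds a logarithmic surplus loss for the serial rule with quadratic costs.

\paragraph{Techniques.}
Entropy regularizes welfare in the exponential mechanism of Huang and Kannan~\cite{HK}, and our implicit normalization of shares resembles the demand systems of~\cite{MU}. Our two covering inequalities follow the pattern of revenue and value covering~\cite{HHT}, with the firms' surplus in place of revenue. We combine them by the accounting used for posted prices~\cite{FGL}. For the dynamics, we use a variant of local smoothness~\cite{RS} and the fact that gradient ascent has low regret against gradient fields~\cite{Ahu,CDLWZ}. The convergence argument follows Rosen~\cite{Ros} and Goodman~\cite{Goo}.

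\section{Preliminaries}

\subsection{The Advertising Game with Heterogeneous Firms}

There are $m\ge2$ firms and $n\ge1$ consumers. Firm $s$ has a budget $C_s\in(0,\infty)$ and chooses \emph{bids} $b_{s,i}\ge0$ with $\sum_i b_{s,i}\le C_s$. A CSF is a map $h:\mathbb R_{\ge0}^m\to\mathbb R_{\ge0}^m$ with $\sum_s h_s\le1$. Firm $s$ receives the share $h_{s,i}=h_s(b_{1,i},\dots,b_{m,i})$ of consumer $i$. We write $\partial h_s$ for the derivative of $h_s$ in the firm's own bid. A profile is \emph{positive} if all its bids are.

Firm $s$ has a row-stochastic influence matrix $E_s$, a peer weight $\alpha_s\in(0,1)$, and a positive vector $p_s$ of profits per unit of awareness. Its steady-state awareness is $(1-\alpha_s)(I-\alpha_sE_s)^{-1}(h_{s,i})_i$, as in~\cite{MN}. With $v_s^\top=(1-\alpha_s)p_s^\top(I-\alpha_sE_s)^{-1}$, utility and welfare are
\begin{equation}\label{eq:u}
u_s(b)=\sum_i v_{s,i}h_{s,i}-\sum_i b_{s,i},\qquad W(b)=\sum_s u_s(b).
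\end{equation}
The vector $v_s$ is positive. We allow self-loops, so every positive vector can occur. The game of~\cite{MN} has equal vectors $v_s$ and equal budgets, and $W$ is $m$ times its utilitarian welfare.

For pure equilibria we also treat \emph{concave valuations}. There the first sum in $u_s$ is replaced by $V_s((h_{s,i})_i)$, where $V_s:[0,1]^n\to\mathbb R_{\ge0}$ is concave and $C^1$ with positive partial derivatives. Unless we say otherwise, $V_s(y_s)=v_s\cdot y_s$.

\subsection{Design Desiderata}

The \emph{type} of firm $s$ is $\omega_s=(v_s,C_s)$. Types are independent across firms, and values have finite means. A single firm's values and budget may be arbitrarily correlated. Under \emph{complete information}, types are deterministic.

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium is a joint distribution of types and feasible bids such that, for each $s$,
\begin{itemize}
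\item[(E1)] almost surely, $b_s$ is a best response to the conditional law of $b_{-s}$ given $(\omega_s,b_s)$;
\item[(E2)] $b_{-s}$ is independent of $\omega_s$.
\end{itemize}
\end{definition}

This includes all Bayes--Nash equilibria. Under complete information it includes pure and mixed Nash equilibria (NE) and correlated equilibria.

\begin{definition}[Benchmark and Price of Anarchy]
For $R\ge1$, let
\[
\OPT_R=\max\Bigl\{\sum_s\min\bigl\{V_s(y_s)/R,\;C_s\bigr\}:\ y\ge0,\ \sum_s y_{s,i}\le1\text{ for all }i\Bigr\},
\]
and let $\OPT=\OPT_1$. Then $\PoA(h)$ is the supremum of $\E\,\OPT/\E W$ over all instances with $m$ firms and all their equilibria. Restricting to pure or mixed NE under complete information gives $\PoA^{\rm pure}(h)$ and $\PoA^{\rm mixed}(h)$.
\end{definition}

As in~\cite{ST}, the cap applies to the benchmark only. It reflects that a firm cannot signal a value it cannot pay for. Our upper bounds have the form $\E W\ge\E\,\OPT_R$, which implies a PoA of at most $R$ because $\OPT_R\ge\OPT/R$. They also give a $1/R$ fraction of the \emph{uncapped} first best whenever each budget is at least $1/R$ of the firm's first-best value. The cap plays no role in our lower bounds.

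\section{A Logarithmic Loss Is Unavoidable}\label{sec:lower}

Familiar contests can lose a factor of $m$ against this benchmark.

\begin{example}\label{ex}
Take one consumer, and let all values and budgets equal $C$. The Power RCSF of~\cite{MN} is $h_s=f(B)b_s/B$, where $B=\sum_r b_r$, $f(B)=\kappa B^\eta\le1$ and $0<\eta<1$. Without the charge, its symmetric equilibrium satisfies $C\,\partial h_s=1$. Hence
\[
W=C\sum_s(h_s-b_s\partial h_s)=\frac{C\,(f(B)-Bf'(B))}{m}\le\frac{\OPT}{m}.
\]
The flat rule $h_s=1/m$ wastes no money, but it loses a factor approaching $m$ when one firm's value dominates.
\end{example}

With private information, some loss is forced on every mechanism. The following bound is due to Hartline and Roughgarden~\cite{HR}. Appendix~\ref{app:HR} proves the finite version that we use.

\begin{proposition}\label{prop:HR}
For every $\epsilon>0$, there is an instance with one consumer and finitely many types on which every Bayes--Nash equilibrium of every mechanism with non-negative payments has $\E W\le1$, whereas $\E\,\OPT\ge H_m-\epsilon$.
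\end{proposition}

That argument compares different types of one firm, so it says nothing under complete information. There we need the structure of a contest.

\begin{definition}[Standard CSF]
A CSF is \emph{standard} if it has the following properties.
\begin{itemize}
\item[(S1)] \emph{Anonymity:} permuting the bids permutes the shares.
\item[(S2)] \emph{Monotonicity:} raising a bid neither increases a rival's share nor decreases $\sum_s h_s$.
\item[(S3)] \emph{Continuity:} $h$ is continuous away from $0$, and $\sum_s h_s$ is continuous everywhere.
\end{itemize}
\end{definition}

Tullock contests with any positive exponent are standard, as are the Regular and Power RCSFs of~\cite{MN}.

\begin{theorem}[Lower bound under complete information]\label{thm:lower}
Every standard CSF satisfies
\[
\PoA^{\rm mixed}(h)\ge\ln m-4\ln\lceil\ln m\rceil-6 .
\]
If each $h_s$ is concave in $b_s$, the same bound holds for $\PoA^{\rm pure}(h)$.
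\end{theorem}

\begin{psketch}
We arrange the firms in large classes, with sizes growing geometrically as values fall. By (S1) and (S2), a firm that imitates a large class obtains almost the share of one of its members. This limits the utility differences between adjacent classes, and summing them bounds welfare. Appendix~\ref{app:lower} gives the details, including existence of the equilibrium.
\end{psketch}

\section{First Attempt: Ratio CSFs}\label{sec:ratio}

We next ask whether the classical contests meet this bound. A \emph{concave ratio CSF} has the form
\[
h_s(b)=\frac{f(b_s)}{d+\sum_r f(b_r)}.
\]
Here $d\ge0$, and $f:[0,\infty)\to[0,\infty)$ is continuous and concave, with a positive derivative on $(0,\infty)$. Shares are $1/m$ if the denominator vanishes. Both $f$ and $d$ may depend on $m$.

For upper bounds we use a reduction to one consumer. Call a CSF \emph{steep} if each $h_s(\cdot,b_{-s})$ is concave with infinite right derivative at $0$, and $h$ is $C^1$ with $\partial h_s>0$ at positive profiles. Concavity then gives $b_s\partial h_s\le h_s\le1$.

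\begin{lemma}[Reduction to one consumer]\label{lem:red}
Let $h$ be steep, and allow concave valuations.
\begin{itemize}
\item[(i)] Against any distribution of rival bids, every best response has all coordinates positive.
\item[(ii)] Let $R\ge1$. Suppose that at every positive $b\in\mathbb R^m$, the numbers $\tilde v_s=1/\partial h_s$ satisfy
\begin{equation}\label{eq:one}
\sum_s(\tilde v_sh_s-b_s)\ge\frac1R\max_s\tilde v_s .
\end{equation}
Then every pure NE satisfies $W\ge\OPT_R$.
\end{itemize}
\end{lemma}

\begin{psketch}
The infinite slope gives (i). For (ii), a firm with budget multiplier $\mu_s$ acts as if its marginal values were divided by $1+\mu_s$, and its utility contains a compensating term $\mu_sC_s$. See Appendix~\ref{app:red}.
\end{psketch}

\begin{theorem}[Ratio CSFs lose an extra factor $e$]\label{thm:ratio}
Let $M=m/\ln^2m$. Every concave ratio CSF satisfies
\[
\PoA^{\rm pure}(h)\ge\Bigl(\frac1{e\ln M}+\frac{M+1}{m}\Bigr)^{-1}=e\ln m-O(\ln\ln m).
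\]
For $m\ge3$, the Tullock contest with $f(b)=b^{1-1/\ln m}$ and $d=0$ has $\PoA^{\rm pure}\le e\ln m+1$.
\end{theorem}

\begin{psketch}
Let $\phi(t)$ be the spending per unit of score at score $e^t$. Testing one strong firm against many weak ones shows that a welfare guarantee of about $\rho$ forces $\phi'(t)\ge\rho\,\phi(t+\ln M)$. A positive solution exists only if $\rho\ln M\le1/e$. The upper bound follows from Lemma~\ref{lem:red}. See Appendix~\ref{app:ratio}.
\end{psketch}

\section{Second Attempt: the Entropic CSF}\label{sec:ent}

A ratio CSF first transforms the bids and then rescales them. We reverse this order. Suppose that a share $x$ costs $\lambda c(x)$, where the scale $\lambda$ is chosen so that the shares sum to one.

To motivate the choice of $c$, imagine that firms take $\lambda$ as given. A firm with value $v$ then chooses $x$ with $v=\lambda c'(x)$ and earns $\lambda(xc'(x)-c(x))$. If $xc'(x)-c(x)=x-\delta$ for a constant $\delta$, total welfare is $\lambda(1-m\delta)$ however the shares are distributed. The solution with $c(\delta)=0$ is relative entropy, and it keeps every value below $\lambda\ln(1/\delta)$.

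\begin{definition}[Entropic CSF]
Set
\[
L=\ln m+22,\qquad \Lambda=L+1,\qquad \delta=\frac1{m\Lambda},\qquad \theta=1-m\delta=\frac L\Lambda,
\]
and let $c(x)=x\ln(x/\delta)-x+\delta$ for $x\ge\delta$. For $b\ne0$, the shares $h_s(b)\ge\delta$ and the scale $\lambda(b)>0$ are defined by
\begin{equation}\label{eq:def}
b_s=\lambda\,c(h_s)\quad\text{for all }s,\qquad \sum_s h_s=1 .
\end{equation}
For $b=0$, all shares are $1/m$.
\end{definition}

The solution is unique, because $\sum_s c^{-1}(b_s/\lambda)$ decreases strictly and continuously from $\infty$ to $m\delta<1$ as $\lambda$ grows. For a firm with a positive bid, write
\[
X_s=h_s-\delta,\qquad z_s=c'(h_s)=\ln\frac{h_s}\delta,\qquad A_s=\frac{X_s}{z_s},\qquad D_s=\frac{c(h_s)}{z_s},\qquad \sigma_s=\frac{D_s}{\sum_rD_r},
\]
with $X_r=D_r=0$ for a zero bid. Then $A_s+D_s=h_s$ and $\sum_sX_s=\theta$. The number $\sigma_s$ measures the firm's influence on $\lambda$. Let $\lambda^{-s}=\lambda(0,b_{-s})$ be the scale when firm $s$ bids nothing.

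\begin{lemma}[Basic properties]\label{lem:basic}
The entropic CSF is standard and steep. At positive profiles it is smooth, and the following hold.
\begin{itemize}
\item[(i)] $D_s=q(z_s)X_s$ for an increasing function $q$ with values in $[\frac12,1]$ such that $q(z)/z$ is non-increasing. In particular, $\theta/2\le\sum_rD_r\le\theta$ and $X_s/(2\theta)\le\sigma_s\le2X_s/\theta$.
\item[(ii)] $\partial h_s=(1-\sigma_s)/(\lambda z_s)$ and $h_s-b_s\partial h_s=A_s+\sigma_sD_s$.
\item[(iii)] $(1-\sigma_s)^2\lambda\le\lambda^{-s}\le\lambda$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. A firm with large $\sigma_s$ does not take $\lambda$ as given, and it bids less than the motivation above suggests. It also keeps more surplus, and this nearly offsets the resulting misallocation.

\begin{lemma}\label{lem:pure}
The entropic CSF satisfies \eqref{eq:one} with $R=\ln m+4$.
\end{lemma}

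\begin{psketch}
The left side of \eqref{eq:one} equals $\lambda\theta+\sum_s\tilde v_s\sigma_sh_s$. The first term suffices when the strongest firm has a small share, and the second makes up the difference otherwise. See Appendix~\ref{app:pure}.
\end{psketch}

\subsection{Uncertain Rivals: Two Covering Inequalities}

When rivals' bids are random, first-order conditions hold only on average and $\lambda$ fluctuates, so Lemma~\ref{lem:pure} no longer suffices. We use the two terms of $A_s+\sigma_sD_s$ separately. The first lemma shows that surplus is high when the scale is high. Its correction term is a multiple of the marginal utility, whose conditional mean has a known sign in equilibrium.

\begin{lemma}[Scale covering]\label{lem:scale}
Let $\beta(z)=1/(zq(z))$. For all $v,\ell>0$, every positive profile and every firm $s$,
\[
vA_s-\beta(v/\ell)\,b_s\,(v\,\partial h_s-1)\ \ge\ \ell X_s\bigl(2-\min\{4,\ell/\lambda\}\bigr).
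\]
\end{lemma}

The second lemma covers a low scale. Its right side does not depend on the firm's own bid, which will let us use (E2).

\begin{lemma}[Value covering]\label{lem:value}
Let $v>0$ and $\ell=v/L$. For every positive profile and every firm $s$,
\[
v\sigma_sD_s+\theta\ell\,(v\,\partial h_s-1)\ \ge\ \theta\ell\bigl(\min\{4,\ell/\lambda^{-s}\}-1\bigr).
\]
\end{lemma}

\begin{psketch}
After minimizing over $\lambda$, Lemma~\ref{lem:scale} reduces to the monotonicity properties of $q$. Lemma~\ref{lem:value} reduces to $\sigma_s^2/8+(1-\sigma_s)^3/z_s\ge1/L$, which determines our choice of $L$. Both are proved in Appendix~\ref{app:cover}.
\end{psketch}

Although the CSF is discontinuous at $0$, no spending floor is needed for existence. The next lemma is proved in Appendix~\ref{app:exist}.

\begin{lemma}\label{lem:exist}
If every firm has finitely many types, the game under the entropic CSF has a Bayes--Nash equilibrium in pure strategies.
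\end{lemma}

\section{Optimal Welfare in Equilibrium and under Learning}\label{sec:main}

We can now prove the main result.

\begin{theorem}[Welfare under the entropic CSF]\label{thm:main}
Under the entropic CSF, the following hold for any number of consumers and any positive values and budgets.
\begin{itemize}
\item[(a)] \emph{Existence.} A pure equilibrium exists under complete information, and more generally with finitely many independent types.
\item[(b)] \emph{Pure equilibria.} Every pure NE satisfies $W\ge\OPT_{\ln m+4}$, also for concave valuations.
\item[(c)] \emph{All equilibria.} For the additive utilities \eqref{eq:u}, every equilibrium in the sense of Definition~\ref{def:eq} satisfies $\E W\ge\E\,\OPT_{\ln m+23}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:exist}, and (b) follows from Lemmas~\ref{lem:red}, \ref{lem:basic} and~\ref{lem:pure}. For (c), we attach a consumer index $i$ to the quantities of Section~\ref{sec:ent}.

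\emph{Step 1: first-order conditions.}
By Lemma~\ref{lem:red}(i), bids are almost surely positive. Let $G_{s,i}=v_{s,i}\partial h_{s,i}-1$ be the marginal utility. Since $0\le\partial h_{s,i}\le1/b_{s,i}$, we may differentiate under the conditional expectation in (E1). This gives multipliers $\mu_s\ge0$, depending on $(\omega_s,b_s)$, with
\begin{equation}\label{eq:foc}
\E[G_{s,i}\mid\omega_s,b_s]=\mu_s\quad\text{for all }i,\qquad \mu_s\sum_ib_{s,i}=\mu_sC_s .
\end{equation}
In particular $\mu_sC_s\le\sum_iv_{s,i}$, so $\bar\mu_s=\E[\mu_s\mid\omega_s]$ is finite. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:split}
u_s=\sum_i\bigl(v_{s,i}A_{s,i}+v_{s,i}\sigma_{s,i}D_{s,i}+b_{s,i}G_{s,i}\bigr).
\end{equation}
Therefore
\begin{equation}\label{eq:interim}
\E[u_s\mid\omega_s]=\sum_i\E[v_{s,i}A_{s,i}\mid\omega_s]+\sum_i\E[v_{s,i}\sigma_{s,i}D_{s,i}\mid\omega_s]+\bar\mu_sC_s .
\end{equation}

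\emph{Step 2: a price for each consumer.}
Define $P_i=\E\sum_sv_{s,i}A_{s,i}$, which is finite and non-negative. Fix a constant $\ell>0$. Apply Lemma~\ref{lem:scale} with $v=v_{s,i}$ and condition on $(\omega_s,b_s)$. By \eqref{eq:foc}, the subtracted term has non-negative conditional mean, so we may drop it. Taking expectations and summing over $s$, with $\sum_sX_{s,i}=\theta$, gives
\begin{equation}\label{eq:price}
P_i\ge\theta\ell\bigl(2-\E\min\{4,\ell/\lambda_i\}\bigr)\qquad\text{for every }\ell>0 .
\end{equation}

\emph{Step 3: a guarantee for each type.}
Condition on $\omega_s$ and put $\ell=v_{s,i}/L$, so that $\theta\ell=v_{s,i}/\Lambda$. By (E2), this conditioning does not change the law of $\lambda_i^{-s}$. Since $\lambda_i^{-s}\le\lambda_i$, inequality \eqref{eq:price} also holds with $\lambda_i^{-s}$ in place of $\lambda_i$. Adding it to the conditional expectation of Lemma~\ref{lem:value} gives
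\[
\E[v_{s,i}\sigma_{s,i}D_{s,i}\mid\omega_s]+\frac{v_{s,i}}\Lambda\,\bar\mu_s\ \ge\ \frac{v_{s,i}}\Lambda-P_i .
\]
Let $y_s\in[0,1]^n$ satisfy $v_s\cdot y_s\le\Lambda C_s$. Multiply the last inequality by $y_{s,i}$, sum over $i$, and compare with \eqref{eq:interim}. For almost every type, and for all such $y_s$ simultaneously,
\begin{equation}\label{eq:type}
\E[u_s\mid\omega_s]\ \ge\ \sum_i\E[v_{s,i}A_{s,i}\mid\omega_s]+\sum_iy_{s,i}\Bigl(\frac{v_{s,i}}\Lambda-P_i\Bigr).
\end{equation}

\emph{Step 4: the prices cancel.}
For each type profile, take an allocation $y$ attaining $\OPT_\Lambda$. Scaling down each $y_s$ if necessary, we may assume $v_s\cdot y_s\le\Lambda C_s$. Summing \eqref{eq:type} over $s$ and using $\sum_sy_{s,i}\le1$ yields
\[
\sum_s\E[u_s\mid\omega_s]\ \ge\ \sum_{s,i}\E[v_{s,i}A_{s,i}\mid\omega_s]+\OPT_\Lambda-\sum_iP_i .
\]
The first sum on the right has expectation $\sum_iP_i$. Hence $\E W\ge\E\,\OPT_\Lambda$, and $\Lambda=\ln m+23$.
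\end{proof}

Together with Proposition~\ref{prop:HR} and Theorem~\ref{thm:lower}, this answers our question.

\begin{corollary}\label{cor:opt}
The entropic CSF has $H_m\le\PoA\le\ln m+23$, and no mechanism with non-negative payments guarantees a ratio below $H_m$ in Bayes--Nash equilibrium. Under complete information, the infimum of $\PoA^{\rm mixed}$ over standard CSFs is $(1+o(1))\ln m$.
\end{corollary}

\begin{remark}[A guarantee for each firm]
A zero bid secures a share of at least $\delta$. In equilibrium, every type of firm $s$ therefore expects at least $\frac1\Lambda\cdot\frac1m\sum_iv_{s,i}$. This is a $1/\Lambda$ fraction of what a free equal split would give it.
\end{remark}

It remains to see whether firms reach such outcomes. Fix a complete-information instance with utilities \eqref{eq:u}. The gradient form of best-response dynamics in~\cite{MN} is
\begin{equation}\label{eq:dyn}
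b_s(k+1)=\Pi_s^\varepsilon\bigl(b_s(k)+\gamma\nabla_{b_s}u_s(b(k))\bigr),
\end{equation}
where $\gamma>0$, and $\Pi_s^\varepsilon$ is the Euclidean projection onto $\{b_s:b_{s,i}\ge\varepsilon,\ \sum_ib_{s,i}\le C_s\}$. We take $0<\varepsilon\le\min\{1,\min_sC_s/n\}$ and any starting point in these sets.

\begin{theorem}[Learning]\label{thm:dyn}
Under the entropic CSF, the dynamics \eqref{eq:dyn} satisfy the following.
\begin{itemize}
\item[(a)] There is a constant $K$, depending only on the instance, such that for all $T\ge1$,
\[
\frac1T\sum_{k=0}^{T-1}W(b(k))\ \ge\ \OPT_{\ln m+23}-K\Bigl(\varepsilon+\frac\gamma{\varepsilon^2}+\frac1{\gamma T}\Bigr).
\]
For large $T$, the choices $\varepsilon=T^{-1/4}$ and $\gamma=T^{-3/4}$ make the error $O(T^{-1/4})$.
\item[(b)] Suppose $v_{s,i}=w_sM_i$ for positive numbers $w_s$ and $M_i$, with arbitrary budgets. Then the pure NE is unique. For every sufficiently small $\varepsilon$, and then every sufficiently small $\gamma$, the iterates converge to it geometrically.
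\end{itemize}
\end{theorem}

\begin{psketch}
The covering inequalities bound the welfare deficit at any profile by the marginal gain along a fixed affine vector field. That field is the gradient of a concave function, so the gains telescope. In case (b), the gradients divided by $w_s$ satisfy Rosen's condition. See Appendix~\ref{app:dyn}.
\end{psketch}

\section{Conclusion}

For heterogeneous firms and without rebates, the best worst-case loss of a standard advertising contest is $(1+o(1))\ln m$. The entropic CSF attains it for every network and every budget profile, while concave ratio CSFs lose a further factor $e$.

Several questions remain. Under complete information our bounds differ by $O(\ln\ln m)$, and we have not optimized the additive constants. We treat utilitarian welfare only, and we do not cover coarse correlated equilibria or types that are correlated across firms. Finally, the lower bounds do not apply to schemes that pay rebates, such as the budget-balanced charge of~\cite{MN}.

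\appendix
\section{Appendix to Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:HR}}\label{app:HR}

Fix $\Delta\in(0,1)$ and $J=\lceil\Delta^{-2}\rceil$. All budgets equal $J\Delta$. Values are i.i.d.\ on $\{\Delta,\dots,J\Delta\}$ with $\Pr[v\ge j\Delta]=(1-\Delta)^{j-1}$, so that $\Delta\Pr[v\ge j\Delta]\le\Pr[v=j\Delta]$.

Let $U_j$ and $x_j$ be a given firm's expected utility and share when its value is $j\Delta$, and put $U_0=0$. Then $U_j-U_{j-1}\le\Delta x_j$. For $j\ge2$ this holds because type $j-1$ can imitate type $j$. For $j=1$ it holds because payments are non-negative. The firm's expected utility is thus
\[
\sum_j\Pr[v\ge j\Delta]\,(U_j-U_{j-1})\le\sum_j\Pr[v=j\Delta]\,x_j .
\]
Summing over firms gives $\E W\le1$. As $\Delta\to0$, the values converge in law to independent standard exponentials, whose maximum has mean $H_m$. By Fatou's lemma, $\liminf\E\,\OPT\ge H_m$. \qed

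\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $Q=\lceil\ln m\rceil$. We may assume that the claimed bound is positive. Then $m>e^6Q^4$ and $Q\ge7$.

\emph{Step 1: the instance.}
Let $N_0=0$, $N_1=Q^4$, and $N_{j+1}=N_j+\lceil N_j/Q\rceil$ for $j\ge1$. Let $J\ge2$ be the last index with $N_J\le m$, and reset $N_J=m$. Class $j\le J$ has $n_j=N_j-N_{j-1}$ firms. For $j\ge2$,
\[
\frac1Q\le\frac{n_j}{N_{j-1}}\le\Bigl(1+\frac2Q\Bigr)^2-1\le\frac5Q .
\]
Hence $n_j\ge Q^3$ and $N_j/n_j\le Q+1$ for all $j$.

There is one consumer, worth $w_j=\sum_{l=j}^Jn_l/N_l$ to each firm of class $j$. All budgets equal $w_1$, so $\OPT=w_1$. Apply $(1-t)\ln(1+t)\le t/(1+t)\le\ln(1+t)$ with $t=n_j/N_{j-1}$ and sum over $j\ge2$. This gives $(1-5/Q)\ln(m/Q^4)\le w_1-1\le\ln(m/Q^4)$, and so
\begin{equation}\label{eq:w1}
\ln m-4\ln Q-4\le w_1\le Q .
\end{equation}

\emph{Step 2: an equilibrium that is symmetric within classes.}
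First restrict bids to $[\varepsilon,w_1]$, where payoffs are continuous. Map each list of class strategies to the product, over classes, of the set of mixed best responses of one member. This correspondence has a closed graph and non-empty convex values on a compact convex set of measures. It therefore has a fixed point $\nu^\varepsilon$~\cite{Gli}, which is an equilibrium by (S1). If $h_s$ is concave in $b_s$, the same argument applies to pure strategies.

We remove the floor by a limit argument in the style of~\cite{DM}. Along a sequence $\varepsilon\to0$, the strategies converge weakly to some $\nu$ and the payoffs converge to some $u_s^*$. If the $\nu^\varepsilon$ are pure, so is $\nu$. For each feasible bid $t>0$, property (S3) gives $u_s^*\ge u_s(t,\nu_{-s})$. This extends to $t=0$, since (S2) makes $h_s$ non-decreasing in $b_s$. Thus
\[
u_s^*\ge\sup_tu_s(t,\nu_{-s})\ge u_s(\nu).
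\]
The function $\sum_su_s/v_s=\sum_sh_s-\sum_sb_s/v_s$ is continuous, so $\sum_su_s^*/v_s=\sum_su_s(\nu)/v_s$. Both inequalities are therefore tight for every $s$, and $\nu$ is an equilibrium.

\emph{Step 3: imitation.}
Let $x_j$ and $U_j$ be the expected share and utility of a member of class $j$ under $\nu$. Let $S$ be class $j<J$, and let $s$ belong to class $j+1$. Write $h_S=\sum_{r\in S}h_r$. By (S2), $h_S$ is non-increasing in $b_s$ and $h_S+h_s$ is non-decreasing. Comparing both with their values at $b_s=0$ gives
\[
(h_S+h_s)(b_s',b_{-s})\ge h_S(b_s,b_{-s})\qquad\text{for all }b_s,b_s' .
\]
Suppose $s$ adopts the strategy of class $j$. By (S1), all $n_j+1$ firms in $S\cup\{s\}$ then have the same expected share. This share is at least $n_jx_j/(n_j+1)\ge(1-1/n_j)x_j$. Since the deviation is not profitable,
\[
U_j-U_{j+1}\le\Bigl(w_j-w_{j+1}+\frac{w_{j+1}}{n_j}\Bigr)x_j\le\Bigl(\frac{n_j}{N_j}+\frac Q{n_j}\Bigr)x_j .
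\]
This also holds for $j=J$, with $U_{J+1}=w_{J+1}=0$.

\emph{Step 4: summation.}
Since $\sum_jn_jx_j\le1$ and $QN_j/n_j^2\le2/Q$,
\[
\E W=\sum_jN_j(U_j-U_{j+1})\le\sum_jn_jx_j\Bigl(1+\frac{QN_j}{n_j^2}\Bigr)\le1+\frac2Q .
\]
By \eqref{eq:w1}, the ratio $\OPT/\E W$ is at least $w_1(1-2/Q)\ge w_1-2\ge\ln m-4\ln Q-6$. \qed

\section{Appendix to Section~\ref{sec:ratio}}

\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}

(i) Suppose $b_{s,i}=0$. Multiply all the firm's bids by $1-t$ and place $tC_s$ on consumer $i$. This is feasible and adds at most $tC_s$ to the cost. By concavity, every other share of the firm falls by at most $t$. By steepness and Fatou's lemma, the expected gain in share at $i$, divided by $t$, tends to infinity as $t\to0$. The partial derivatives of $V_s$ lie between two positive constants, so the deviation is profitable for small $t$.

(ii) Let $x_s$ be the firm's vector of equilibrium shares. Put $v_s=\nabla V_s(x_s)$ and $a_s=V_s(x_s)-v_s\cdot x_s$. Concavity gives $V_s(y_s)\le a_s+v_s\cdot y_s$ for all $y_s$, and in particular $a_s\ge0$. By (i), the first-order conditions read $v_{s,i}=(1+\mu_s)\tilde v_{s,i}$, with $\mu_s\ge0$ and $\mu_s\sum_ib_{s,i}=\mu_sC_s$. Hence
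\[
u_s=a_s+\mu_sC_s+(1+\mu_s)\sum_i(\tilde v_{s,i}h_{s,i}-b_{s,i}).
\]
Each term of the last sum is non-negative. Drop the factor $1+\mu_s$, sum over $s$, and apply \eqref{eq:one} at each consumer. For every feasible $y$, we obtain
\[
W\ge\sum_s\Bigl(a_s+\mu_sC_s+\frac{v_s\cdot y_s}{R(1+\mu_s)}\Bigr)
\ge\sum_s\Bigl(\mu_s+\frac1{1+\mu_s}\Bigr)\min\Bigl\{\frac{V_s(y_s)}R,C_s\Bigr\}.
\]
Finally, $\mu+1/(1+\mu)\ge1$ for $\mu\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

\emph{Lower bound.}
Note that $M>1$. Take $0<b\le\bar b$ with $f(\bar b)\le Mf(b)$. At a single consumer, let firm $1$ bid $\bar b$ and all others bid $b$. Give firm $s$ the value $v_s=1/\partial h_s$. Since $\partial h_s$ is proportional to $f'(b_s)(1-h_s)$, we have $v_s/v_1\le f'(\bar b)/f'(b)\le1$ for $s\ne1$. Set all budgets to $v_1$, so that $\OPT=v_1$. Each $h_s$ is concave in $b_s$, so $b_s\le v_sh_s\le v_1$ and the profile is a pure NE.

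Put $\eta=bf'(b)/f(b)\le1$. Firm $1$ earns at most $v_1h_1\le v_1M/m$. Any other firm has $h_s\le1/m$ and earns $v_sh_s(1-\eta(1-h_s))\le v_sh_s(1-\eta+1/m)$. Therefore
\[
\frac W{\OPT}\le\frac{M+1}m+(1-\eta)\frac{f'(\bar b)}{f'(b)} .
\]
Let $\rho$ be the infimum of the last term over admissible pairs $(b,\bar b)$. We must show that $\rho\le1/(e\ln M)$.

If $f$ is bounded, fix $b$ with $Mf(b)\ge\sup f$ and let $\bar b\to\infty$. This gives $\rho=0$. Otherwise, define $\phi(t)=e^{-t}f^{-1}(e^t)>0$ for $e^t>f(0)$. If $f(b)=e^t$ and $f(\bar b)=Me^t$, then
\[
\phi'(t)=\frac{1-\eta}{f'(b)}\ge\frac\rho{f'(\bar b)}\ge\rho\,\frac{\bar b}{f(\bar b)}=\rho\,\phi(t+\ln M).
\]
We finish with the argument behind the classical $1/e$ criterion for delay equations~\cite{GL}. Let $\Gamma=\inf_t\phi(t+\ln M)/\phi(t)\in[1,\infty)$. Then $(\ln\phi)'\ge\rho\Gamma$, and integrating over an interval of length $\ln M$ gives $\ln\Gamma\ge\rho\Gamma\ln M$. Hence $\rho\ln M\le(\ln\Gamma)/\Gamma\le1/e$.

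\emph{Upper bound.}
The Tullock contest with exponent $r=1-1/\ln m\in(0,1)$ is steep. At a positive profile, $b_s=r\tilde v_sh_s(1-h_s)$. With $B=\sum_sb_s$, for any firm $k$,
\[
\sum_s(\tilde v_sh_s-b_s)=\frac{1-r}rB+\sum_s\tilde v_sh_s^2,\qquad
\tilde v_k(1-h_k)=\frac{b_k^{1-r}\sum_sb_s^r}r\le\frac{m^{1-r}B}r=\frac{eB}r .
\]
Put $\rho_0=1/(e\ln m)$. The first expression is then at least
\[
\tilde v_k\bigl(\rho_0(1-h_k)+h_k^2\bigr)\ge\tilde v_k(\rho_0-\rho_0^2/4)\ge\frac{\tilde v_k}{e\ln m+1},
\]
and Lemma~\ref{lem:red} applies. \qed

\section{Appendix to Section~\ref{sec:ent}}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(i) For a share $x=\delta e^z$,
\begin{equation}\label{eq:int}
x-\delta=\delta z\int_0^1e^{tz}\,dt,\qquad c(x)=\delta z^2\int_0^1te^{tz}\,dt .
\end{equation}
So $q(z)=c(x)/(z(x-\delta))$ is the mean of the density on $[0,1]$ proportional to $e^{tz}$, and $q'(z)$ is its variance. Thus $q$ increases from $1/2$, stays below $1$, and has $q'\le1/4$. The closed form $q(z)=1/(1-e^{-z})-1/z$ also gives $q'\le1/z^2$. Hence $zq'\le\min\{z/4,1/z\}\le1/2\le q$, so $q(z)/z$ is non-increasing. The remaining bounds follow from $\sum_rX_r=\theta$.

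(ii) The implicit function theorem gives smoothness in the positive bids. Varying only $b_s$ in \eqref{eq:def}, we get $dh_r=-D_r\,d\lambda/\lambda$ for $r\ne s$, and $dh_s=db_s/(\lambda z_s)-D_s\,d\lambda/\lambda$. These sum to zero, so $\partial h_s=(1-\sigma_s)/(\lambda z_s)$. Since $b_s=\lambda z_sD_s$, it follows that $b_s\partial h_s=(1-\sigma_s)D_s$. The computation remains valid if some rivals bid zero.

\emph{Standardness and steepness.}
Away from $0$, the scale $\lambda$ is continuous and increasing in each bid. Raising $b_s$ therefore weakly lowers every rival's share, and this is also true starting from $b=0$. Anonymity is immediate and the total share is constant, so the CSF is standard.

Suppose $b_{-s}\ne0$. Raising $b_s$ raises $\lambda$ and $z_s$, and by (i) it raises $\sigma_s$. Hence $\partial h_s$ is positive and decreasing. As $b_s\to0$, we have $z_s,\sigma_s\to0$ and $\lambda\to\lambda^{-s}$, so $\partial h_s\to\infty$. If $b_{-s}=0$, then $h_s$ jumps from $1/m$ to the larger constant $\delta+\theta$. In both cases $h_s$ is concave with infinite slope at $0$.

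(iii) The upper bound is monotonicity of $\lambda$. For the lower bound, let $\varphi(t)=c^{-1}(t^2)-\delta$. At $t^2=c(x)$, with $z=\ln(x/\delta)$, we have $\varphi'(t)=2\sqrt{c(x)}/z$. This increases with $z$ by \eqref{eq:int}, so $\varphi$ is increasing and convex. At $t_r=\sqrt{b_r/\lambda}$, we have $\varphi(t_r)=X_r$ and $t_r\varphi'(t_r)=2D_r$. With $\kappa=\sqrt{\lambda/\lambda^{-s}}$, convexity gives
\[
\theta=\sum_{r\ne s}\varphi(\kappa t_r)\ge\theta-X_s+2(\kappa-1)\sum_{r\ne s}D_r .
\]
Since $X_s\le2D_s$, we conclude that $\kappa\le1+D_s/\sum_{r\ne s}D_r=1/(1-\sigma_s)$. \qed

\subsection{Proof of Lemma~\ref{lem:pure}}\label{app:pure}

By Lemma~\ref{lem:basic}(ii), $\tilde v_s(1-\sigma_s)=\lambda z_s$. Hence
\[
\tilde v_sh_s-b_s=\tilde v_s\bigl((1-\sigma_s)A_s+\sigma_sh_s\bigr)=\lambda X_s+\tilde v_s\sigma_sh_s .
\]
Fix any firm, drop its index, and put $\pi=X/\theta$. The left side of \eqref{eq:one} is at least $\lambda\theta+\tilde v\sigma X=\theta\tilde vF$, where $F=(1-\sigma)/z+\sigma\pi$. Let $L_0=\ln m+3$. Since $L_0/\theta\le L_0+1$, it suffices to prove $F\ge1/L_0$.

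Put $K=L_0\pi$. Lemma~\ref{lem:basic}(i) gives $K/2\le\sigma L_0\le2K$. Since $\theta/\delta=mL$ and $L/L_0\le6.2$,
\[
z=\ln(1+mL\pi)\le\ln m+\ln(\tfrac12+6.2K)\le L_0-1+\ln\max\{1,K\}.
\]
Using $1/z\ge(2L_0-z)/L_0^2$, we obtain
\[
L_0^2F-L_0\ge(1-\sigma)(L_0-z)+\sigma L_0(K-1).
\]
If $K\le1$, the right side is at least $1-\frac23K-2K(1-K)>0$. If $K\ge1$, then $L_0-z\ge2-K$. For $1\le K\le2$, both terms are therefore non-negative. For $K\ge2$, their sum is at least $2-K+K(K-1)/2>0$. \qed

\subsection{Proofs of Lemmas~\ref{lem:scale} and~\ref{lem:value}}\label{app:cover}

We drop the index $s$.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Put $\hat z=v/\ell$, $w=z/\hat z$ and $r=zq(z)/(\hat zq(\hat z))$. We have $b=\lambda zq(z)X$ and $b\,\partial h\le D=q(z)X$. The left side of the lemma is therefore at least $\ell X\,Y$, where
\[
Y=\frac{1-r}w+\frac\lambda\ell\,r .
\]
First, $r/w=q(z)/q(\hat z)\le2$, so $Y\ge-2$. Second, the AM--GM inequality gives
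\[
Y+\frac\ell\lambda-2\ \ge\ \frac{1-r}w+2\sqrt r-2=\frac{(1-\sqrt r)(1+\sqrt r-2w)}w .
\]
By Lemma~\ref{lem:basic}(i), $r$ lies between $w$ and $w^2$, so $\sqrt r$ lies between $1$ and $w$. Both factors in the numerator are thus non-negative if $w\le1$, and non-positive if $w\ge1$. Hence $Y\ge\max\{-2,\,2-\ell/\lambda\}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $\kappa=\min\{4,\ell/\lambda^{-s}\}$. The claim is equivalent to $\sigma D+\theta\ell\,\partial h\ge\theta\kappa/L$. By Lemma~\ref{lem:basic},
\[
\sigma D=\sigma^2\sum_rD_r\ge\frac{\theta\sigma^2}2\ge\theta\kappa\,\frac{\sigma^2}8,
\qquad
\theta\ell\,\partial h\ge\theta\kappa\,\frac{(1-\sigma)^3}z .
\]
It remains to show that $\sigma^2/8+(1-\sigma)^3/z\ge1/L$. Put $K=L\sigma$. From $X\le2\theta\sigma$ we get $z\le\ln(1+2mK)\le\ln m+\ln(1+2K)$. The AM--GM and Bernoulli inequalities give $L^2(1-\sigma)^3/z+z\ge2L(1-\sigma)^{3/2}\ge2L-3K$. Therefore
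\[
L^2\Bigl(\frac{\sigma^2}8+\frac{(1-\sigma)^3}z\Bigr)-L\ \ge\ 22+\frac{K^2}8-3K-\ln(1+2K)=4+\frac{(K-12)^2}8-\ln(1+2K).
\]
The last expression is positive, because
\[
\ln(1+2K)\le\ln25+\frac2{25}(K-12)\le\ln25+\frac8{625}+\frac{(K-12)^2}8
\]
and $\ln25+8/625<4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Treat each type as a player, and require all bids to be at least $\varepsilon>0$, where $n\varepsilon$ is below half of every budget. Strategy sets are compact and convex, and payoffs are continuous and concave in own bids. A pure equilibrium therefore exists~\cite{Ros}. We bound its bids from below by a constant independent of $\varepsilon$.

Each type has a multiplier $\mu_s\ge0$ with $v_{s,i}\E[\partial h_{s,i}\mid\omega_s]\le1+\mu_s$, with equality for bids above the floor. If $\mu_s>0$, those bids sum to at least $C_s/2$. Then $b_{s,i}\partial h_{s,i}\le1$ gives $(1+\mu_s)C_s/2\le\sum_iv_{s,i}$. So the multipliers are bounded. There are finitely many type profiles, each with positive probability. Hence $\partial h_{s,i}\le K$ at every realized profile, with $K$ independent of $\varepsilon$.

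Fix a realized profile and a consumer. A firm with $\sigma_s\le1/2$ has $\lambda z_s\ge1/(2K)$. Such a firm exists and has $z_s\le\ln(1/\delta)$, so $\lambda$ is bounded away from zero. Some firm has share at least $1/m$, so $\lambda$ is at most the largest budget divided by $c(1/m)$. Thus $z_s$ is bounded away from zero when $\sigma_s\le1/2$. When $\sigma_s>1/2$, we have $X_s\ge\theta/4$. In both cases $b_s=\lambda c(h_s)$ is bounded away from zero.

For small $\varepsilon$ the floor is therefore inactive. By concavity, the profile is also an equilibrium without it. \qed

\section{Appendix to Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

\emph{Part (a).}
Take $y$ attaining $\OPT_\Lambda$ with $v_s\cdot y_s\le\Lambda C_s$, and multiply each $y_s$ by $1-n\varepsilon/C_s$. The numbers $a_{s,i}=v_{s,i}y_{s,i}/\Lambda$ then satisfy
\[
\sum_ia_{s,i}\le C_s-n\varepsilon,\qquad\sum_{s,i}a_{s,i}\ge\OPT_\Lambda-mn\varepsilon .
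\]
Fix a positive profile, a consumer $i$ and a firm $r$. Put $\ell=v_{r,i}/L$, and recall that $G_{s,i}=v_{s,i}\partial h_{s,i}-1$. Add Lemma~\ref{lem:scale} for all firms to Lemma~\ref{lem:value} for firm $r$. Since $\lambda_i^{-r}\le\lambda_i$,
\[
\sum_s\Bigl(v_{s,i}A_{s,i}-\beta\bigl(Lv_{s,i}/v_{r,i}\bigr)b_{s,i}G_{s,i}\Bigr)+v_{r,i}\sigma_{r,i}D_{r,i}+\frac{v_{r,i}}\Lambda G_{r,i}\ \ge\ \frac{v_{r,i}}\Lambda .
\]
Multiply by $y_{r,i}$, sum over $r$ and $i$, and use \eqref{eq:split}. With $d_{s,i}=1+\sum_ry_{r,i}\,\beta(Lv_{s,i}/v_{r,i})$, this gives
\[
W(b)+\sum_{s,i}G_{s,i}(a_{s,i}-d_{s,i}b_{s,i})\ge\sum_{s,i}a_{s,i}.
\]
The numbers $d_{s,i}\ge1$ are bounded in terms of the instance, and so are all implied constants below. Define $\xi_{s,i}(b)=a_{s,i}-d_{s,i}(b_{s,i}-\varepsilon)$. Since $G_{s,i}\ge-1$,
\begin{equation}\label{eq:local}
W(b)+\langle G(b),\xi(b)\rangle\ge\OPT_\Lambda-O(\varepsilon).
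\end{equation}

The vector $\xi(b)$ is a feasible direction at every point of the floored polytope. Indeed, $\xi_{s,i}\ge0$ when $b_{s,i}=\varepsilon$, and $\sum_i\xi_{s,i}\le0$ when $\sum_ib_{s,i}=C_s$. Moreover, $\xi=\nabla\Psi$ for a concave quadratic $\Psi$ that is $O(1)$ on the polytope. For consecutive iterates $b$ and $b^+$, the projection inequality and concavity give
\[
\gamma\langle G(b),\xi(b^+)\rangle\le\langle b^+-b,\xi(b^+)\rangle\le\Psi(b^+)-\Psi(b).
\]
Also $\|G(b)\|=O(1/\varepsilon)$ and $\|\xi(b^+)-\xi(b)\|=O(\gamma\|G(b)\|)$. Therefore
\[
\langle G(b),\xi(b)\rangle\le\frac{\Psi(b^+)-\Psi(b)}\gamma+O\Bigl(\frac\gamma{\varepsilon^2}\Bigr).
\]
Substituting into \eqref{eq:local} and averaging over $T$ steps proves (a).

\emph{Part (b).}
Consider positive profiles at one consumer. The scale $\lambda$ is positive and homogeneous of degree one. The set $\{\lambda\ge1\}=\{\sum_sc^{-1}(b_s)\ge1\}$ is convex, so $\lambda$ is concave. Hence $h_r=\delta+\varphi(\sqrt{b_r/\lambda})$ is convex in $b_{-r}$, where $\varphi$ is the increasing convex function of Appendix~\ref{app:basic}. Also $\partial^2h_s/\partial b_s^2<0$ by Lemma~\ref{lem:basic}(ii), since $\partial\lambda/\partial b_s>0$ while $z_s$ and $\sigma_s$ increase with $b_s$.

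Let $J_{sr}=\partial^2h_s/\partial b_s\partial b_r$. Let $Z_r$ be the Hessian of $h_r$ with row and column $r$ set to zero, which is positive semidefinite. Differentiating $\sum_rh_r=1$ twice gives Goodman's identity~\cite{Goo},
\[
J+J^\top=\operatorname{diag}(J_{11},\dots,J_{mm})-\sum_rZ_r .
\]
So $J+J^\top$ is negative definite.

Now use the inner product $\langle b,b'\rangle_w=\sum_sb_s\cdot b_s'/w_s$. The map $(G_{s,i}/w_s)_{s,i}$ has a block-diagonal Jacobian, with one block $M_iJ$ for each consumer. Therefore
\[
\langle G(b)-G(b'),\,b-b'\rangle_w<0
\]
for distinct positive profiles. Two pure NE would be positive, and their first-order conditions would give the opposite weak inequality. Hence the pure NE $b^*$ from Lemma~\ref{lem:exist} is unique.

For $\varepsilon<\min_{s,i}b^*_{s,i}$, the profile $b^*$ is a fixed point of \eqref{eq:dyn}. By compactness, there are $\kappa_1,\kappa_2>0$ such that on the floored polytope the last inner product is at most $-\kappa_1\|b-b'\|_w^2$, and $G$ is $\kappa_2$-Lipschitz in $\|\cdot\|_w$. The projection acts firm by firm, so it is non-expansive in this norm. Thus
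\[
\|b(k+1)-b^*\|_w^2\le(1-2\gamma\kappa_1+\gamma^2\kappa_2^2)\,\|b(k)-b^*\|_w^2,
\]
which gives geometric convergence for $\gamma<2\kappa_1/\kappa_2^2$. \qed

\end{document}
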